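# Local Convergence of the Graph Intersection Algorithm on Piecewise Linear Targets: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The graph intersection (GI) algorithm of Groff, Koditschek and Khargonekar fits a line on each cell of a partition and moves each vertex to the crossing of the two adjacent lines. We give a short, self-contained proof of their local convergence theorem, in which the target is continuous and piecewise linear with as many cells as the approximant. The proof compares each fitted line with the true line and then locates each crossing by a change of sign. It uses no normal equations and no matrix perturbation bounds. The published algorithm leaves its safeguards unspecified, so we state what is needed of them. If candidate vertices are always accepted near the solution, we show that the theorem holds exactly when the target changes slope at every interior vertex. For an explicit class of safeguards, we prove it with no restriction on the slopes.

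## 1 Introduction

Piecewise linear functions are attractive approximants when a learned map must also be inverted, since in one dimension it is easy both to test for invertibility and to write down the inverse. Fitting them is harder, because the error depends nonlinearly on the knots. Groff, Koditschek and Khargonekar [1] proposed the GI algorithm for this task. Their main theorem says that a piecewise linear target is recovered in the uniform norm whenever the initial knots are close enough to the true ones.

This note proves that theorem from one observation. If the knots are wrong by at most $\epsilon$, then the true line fits the target exactly on the corresponding cell, except on two slivers of width at most $\epsilon$, where its error is $O(\epsilon)$. Its squared error is therefore $O(\epsilon^3)$, and the best line does no worse. Hence the best line lies within $O(\epsilon^{3/2})$ of the true one. This is small compared with $\epsilon$, so the crossings are closer to the true knots than the old knots were.

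Section 2.3 contains the whole proof for a target whose adjacent slopes differ, under the assumption that the algorithm accepts crossings near the solution. The statement in [1] does not exclude equal adjacent slopes. Section 2.4 shows that its truth then depends on the safeguards, and proves it by the same argument for a natural class of them.

### 1.1 Background Literature

The paper [1] defers its proof and its safeguards to a technical report [2], which I have not been able to consult. The hypotheses on the safeguards below are therefore my own formulation. The closest published proof is the same authors' analysis of minvar, a multidimensional relative of GI [3]. The outline used here, in which good knots give good fits and good fits give better knots, is theirs. As I recall that proof, it assumes a nondegenerate target and includes an $\epsilon^{3/2}$ bound on the residual, but it obtains convergence from perturbation estimates for the least squares systems that determine the fits and the vertices. The simplification offered here is that the residual bound, restricted to the overlap of the current and true cells, already suffices.

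Comparing a minimizer with the truth is a standard device in least squares theory. For two cells, GI is essentially Breiman's hinge finding algorithm [4], which Pucar and Sjöberg [5] identified as a Newton method. Magnani and Boyd [6] use a similar alternation for convex targets, and Ghosh et al. [7] prove its local convergence for random data. Ghosh and Ramchandran [8] obtain the exponents $3/2$ and $2$ for mixed linear regression by the same underlying mechanism: few points are misassigned, and each does little harm. No result of these papers is used below.

## 2 Graph Intersection Algorithm

### 2.1 Notation

Let $\mathcal I=[a,b]$, and write $|J|$ for the length of an interval $J$. The uniform norm of a function is always taken over $\mathcal I$. An $n$ cell approximant is specified by a list $P$ of vertices $p_i=(q_i,r_i)$ whose knots satisfy $a=q_0<\dots<q_n=b$. Its cells are $Q_i=[q_{i-1},q_i]$, and $f_P$ is the function that interpolates the vertices and is affine on each cell.

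The target $f$ is a function of this kind, with vertices $p_i^*=(q_i^*,r_i^*)$ and cells $Q_1^*,\dots,Q_n^*$. Let $l_i$ be the affine function that agrees with $f$ on $Q_i^*$. By continuity,

$$l_{i+1}(x)-l_i(x)=\sigma_i\,(x-q_i^*),\qquad 0<i<n,$$

where $\sigma_i$ is the jump in slope. Call an interior index $i$ a *corner* if $\sigma_i\ne0$, and *flat* otherwise.

Let $L$ be the difference between the largest and smallest slopes of $f$. If $f$ agrees with an affine function $l$ on an interval $K$ of positive length, then $f-l$ is $L$-Lipschitz, so

$$|f(x)-l(x)|\le L\operatorname{dist}(x,K),\qquad x\in\mathcal I. \tag{1}$$

### 2.2 Algorithm

One iteration of the approximation version of GI takes $P$ to $P'$ as follows.

1. On each cell $Q_i$, find the affine function $m_i$ minimizing $\int_{Q_i}(m_i-f)^2$.
2. For $0<i<n$, let the candidate $g_i$ be the crossing of the graphs of $m_i$ and $m_{i+1}$. If their slopes are equal, let $g_i=p_i$.
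3. Set $p_i'=g_i$ if $g_i$ passes an Acceptance Condition. Otherwise obtain $p_i'$ from a Special Rule.

Write $P^j$ for the $j$th iterate and $q^j$ for its knots. These steps do not update the end heights. We allow them either to be fixed at $f(a)$ and $f(b)$, or to be reset to $m_1(a)$ and $m_n(b)$ at each iteration.

Some assumption on Step 3 is unavoidable, since an algorithm that rejects every candidate need never move. Our first theorem uses only the following.

**(A)** There is a $\delta>0$, which may depend on $f$, such that all candidates are accepted whenever $\|q-q^*\|_\infty$, all $\|m_i-l_i\|_\infty$ and all $|g_i-p_i^*|$ are less than $\delta$.

For example, (A) holds for a test that the new knots are correctly ordered. It also holds for a test that no knot moves by more than a fixed distance, or by more than a fixed fraction of an adjacent cell. It places no restriction on the Special Rule.

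### 2.3 Analytical Results for Distinct Adjacent Slopes

We first show that a cell which overshoots a linear piece of the target only slightly has nearly the correct fit. For $\epsilon,h>0$, put

$$\eta=\eta(\epsilon,h)=3L|\mathcal I|\,(\epsilon/h)^{3/2}.$$

**Lemma 1** *Let $K\subset J\subset\mathcal I$ be intervals such that $|K|\ge h$ and every point of $J$ is within $\epsilon$ of $K$. Suppose $f$ agrees on $K$ with an affine function $l$. Then the best affine fit $m$ to $f$ on $J$ satisfies $\|m-l\|_\infty\le\eta$.*

*Proof.* Using in turn that $f=l$ on $K$, that $m$ is the best fit, and (1), we have

$$\int_K(m-l)^2\;\le\;\int_J(m-f)^2\;\le\;\int_J(l-f)^2\;\le\;\tfrac23L^2\epsilon^3. \tag{2}$$

Let $K$ have midpoint $c$ and length $k$, and write $m(x)-l(x)=u+v(x-c)$. The first integral equals $ku^2+k^3v^2/12$. For $x\in\mathcal I$, the Cauchy–Schwarz inequality gives

$$(m(x)-l(x))^2\le\Big(\frac1k+\frac{12(x-c)^2}{k^3}\Big)\int_K(m-l)^2\le\frac{13|\mathcal I|^2}{h^3}\cdot\frac23L^2\epsilon^3\le\eta^2.\qquad\blacksquare$$

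For fixed $h$ we have $\eta/\epsilon\to0$ as $\epsilon\to0$, and this is enough to halve the bound on the knot error at every iteration. As in [1], nothing is assumed about the initial interior heights.

**Theorem 1** *Suppose that every interior index of $f$ is a corner and that (A) holds. Then there is an $\epsilon_0>0$ such that every $n$ cell initialization with $\|q^0-q^*\|_\infty<\epsilon_0$ satisfies*

$$\lim_{j\to\infty}\|f_{P^j}-f\|_\infty=0.$$

*Proof.* Let $h=\frac12\min_i|Q_i^*|$, and suppose that $\|q-q^*\|_\infty\le\epsilon\le h/2$. Lemma 1, with $J=Q_i$ and $K=Q_i\cap Q_i^*$, gives $\|m_i-l_i\|_\infty\le\eta$ for every $i$. Hence

$$\big|m_{i+1}(x)-m_i(x)-\sigma_i(x-q_i^*)\big|\le2\eta,\qquad x\in\mathcal I. \tag{3}$$

For all sufficiently small $\epsilon$, we have $2\eta<|\sigma_i|\epsilon/2$ at every interior index. Then $m_{i+1}-m_i$ has opposite signs at the two points $q_i^*\pm\epsilon/2$. So the lines are not parallel, and they cross between these points. Since $g_i$ lies on the graph of $m_i$, it is within $O(\epsilon)$ of $p_i^*$. By (A), all the crossings are accepted when $\epsilon$ is small. Thus there is an $\epsilon_0\in(0,h/2]$ such that, for $0<\epsilon\le\epsilon_0$,

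$$\|q-q^*\|_\infty\le\epsilon\quad\Longrightarrow\quad\|q'-q^*\|_\infty\le\epsilon/2. \tag{4}$$

In particular, the new knots are correctly ordered.

On the new cell $Q_i'$, the affine function $f_{P'}-l_i$ has absolute value at most $\eta$ at both ends, and hence throughout. Also $|l_i-f|\le L\epsilon$ there, by (1). Therefore

$$\|f_{P'}-f\|_\infty\le\eta+L\epsilon. \tag{5}$$

By (4), we may take $\epsilon=2^{-j}\epsilon_0$ at iteration $j$, and the right side of (5) tends to zero. $\blacksquare$

**Remark.** The theorem asserts no rate, but a quadratic one follows quickly. Since $f-m$ is orthogonal on $J$ to affine functions, (2) can be replaced by

$$\int_K(m-l)^2\le\int_J(m-l)^2=\int_J(m-l)(f-l)\le L\epsilon^2\,\|m-l\|_\infty .$$

The last step of Lemma 1 then gives $\|m-l\|_\infty\le13L|\mathcal I|^2\epsilon^2/h^3$. Using this bound in (3), at $x=q_i'$, shows that $\|q'-q^*\|_\infty=O(\|q-q^*\|_\infty^2)$ under the hypotheses of Theorem 1.

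### 2.4 Analytical Results for Arbitrary Slopes

Under (A), the restriction to corners cannot be removed, because Step 2 preserves an incorrect height when two fits coincide.

**Proposition 1** *If $f$ has a flat index and (A) holds, then the conclusion of Theorem 1 is false.*

*Proof.* Start from the true vertices, but raise one flat vertex by $\delta/2$. Then $q^0=q^*$, so $m_i=l_i$ on every cell and $g_i=p_i$ at every interior index. All candidates are accepted. The iteration is therefore stationary, with uniform error $\delta/2$. $\blacksquare$

To cover flat vertices, the safeguards must correct such heights. We consider safeguards that keep the knots strictly ordered and, for some fixed $\theta\in(0,\frac12]$, satisfy the following at every interior index.

**(B1)** If $m_i$ and $m_{i+1}$ have a unique crossing, and its abscissa is within $\theta\min(|Q_i|,|Q_{i+1}|)$ of $q_i$, then it is accepted.

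**(B2)** $q_{i-1}+\theta|Q_i|\le q_i'\le q_{i+1}-\theta|Q_{i+1}|$.

**(B3)** $r_i'$ lies in the closed interval with endpoints $m_i(q_i')$ and $m_{i+1}(q_i')$.

For an example with $\theta=1/3$, accept a candidate exactly when it is a unique crossing strictly between the midpoints of $Q_i$ and $Q_{i+1}$. Otherwise keep $q_i$, and take the average of $m_i(q_i)$ and $m_{i+1}(q_i)$ as the new height.

A flat knot may now drift toward a corner and shorten a cell. We show that the corners converge too quickly for this to matter.

**Theorem 2** *For order preserving safeguards satisfying (B1)–(B3), the conclusion of Theorem 1 holds for every continuous $n$ cell piecewise linear target $f$.*

*Proof.* Put $\lambda=\theta/2$. Call $q$ *$(\epsilon,h)$-good* if, at every corner $i$, we have $|q_i-q_i^*|\le\epsilon$ and $|Q_i|,|Q_{i+1}|\ge2h$. Suppose that $q$ is $(\epsilon,h)$-good and that

$$\epsilon\le\lambda h,\qquad\quad 2\eta(\epsilon,h)<|\sigma_i|\lambda^3\epsilon\ \text{ at every corner } i. \tag{6}$$

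These conditions hold initially with $h=\frac13\min_i|Q_i^*|$ and $\epsilon=\epsilon_0$ sufficiently small.

*The fits.* Given a cell $Q_i$, let $s<i\le t$ be consecutive members of the set consisting of $0$, $n$ and the corners. Then $f=l_i$ on $M=[q_s^*,q_t^*]$. The knots $q_s$ and $q_t$ are within $\epsilon$ of the ends of $M$. The knots strictly between them lie in $M$, because a cell next to a corner has length at least $2h>\epsilon$.

If neither $i-1$ nor $i$ is a corner, it follows that $Q_i\subset M$ and $m_i=l_i$. Otherwise $K=Q_i\cap M$ has length at least $2h-2\epsilon\ge h$, and Lemma 1 applies with $J=Q_i$. In both cases $\|m_i-l_i\|_\infty\le\eta$, so (3) holds.

*The knots.* Let $i$ be a corner. The points $q_i^*\pm\lambda^3\epsilon$ are within $2\epsilon\le\theta h$ of $q_i$, and so belong to $\mathcal I$. By (3) and (6), the lines $m_i$ and $m_{i+1}$ have a unique crossing between these points. By (B1), it is accepted.

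We also have $q_{i+1}'\ge q_i+2\theta h$, by (B2) if $i+1<n$ and trivially if $i+1=n$. Since $q_i'\le q_i+\theta h$, this gives $|Q_{i+1}'|\ge\theta h=2\lambda h$. The same bound holds for $|Q_i'|$ by symmetry. Thus $q'$ is $(\lambda^3\epsilon,\lambda h)$-good.

*The error.* Each new interior height $r_i'$ is within $\eta$ of both $l_i(q_i')$ and $l_{i+1}(q_i')$. At a corner, this holds because $p_i'$ is on both fitted lines. At a flat index, it follows from (B3) and $l_i=l_{i+1}$. The end heights are within $\eta$ of $l_1(a)$ and $l_n(b)$, respectively. Finally, with $s,t,M$ as above, every point of $Q_i'\subset[q_s',q_t']$ is within $\epsilon$ of $M$. So (5) follows as before.

Since $\eta(\lambda^3\epsilon,\lambda h)=\lambda^3\eta(\epsilon,h)$, the pair $(\lambda^3\epsilon,\lambda h)$ again satisfies (6). The argument therefore repeats, and the right side of (5) is multiplied by $\lambda^3<1$ at each iteration. $\blacksquare$

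## 3 Conclusion

For a piecewise linear target with distinct adjacent slopes, local convergence of GI under (A) rests on the comparison (2) and the sign change supplied by (3). The same two facts handle equal adjacent slopes under (B1)–(B3), and Proposition 1 shows why that case needs different safeguards. Like the theorem of [1], these results concern exact integrals and a target that the approximant can represent. They make no claim about finite data sets or distant initializations.

## References

[1] R. E. Groff, D. E. Koditschek, and P. P. Khargonekar, "Piecewise linear homeomorphisms: The scalar case," in *Proceedings of the IEEE-INNS-ENNS International Joint Conference on Neural Networks*, vol. 3, pp. 259–264, 2000.

[2] R. E. Groff, P. P. Khargonekar, and D. E. Koditschek, "Training piecewise linear homeomorphisms for approximation of functions with known invariants: the scalar case," University of Michigan CSE Technical Report, as cited in [1].

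[3] R. E. Groff, P. P. Khargonekar, and D. E. Koditschek, "A local convergence proof for the minvar algorithm for computing continuous piecewise linear approximations," *SIAM Journal on Numerical Analysis*, vol. 41, no. 3, pp. 983–1007, 2003.

[4] L. Breiman, "Hinging hyperplanes for regression, classification, and function approximation," *IEEE Transactions on Information Theory*, vol. 39, no. 3, pp. 999–1013, 1993.

[5] P. Pucar and J. Sjöberg, "On the hinge-finding algorithm for hinging hyperplanes," *IEEE Transactions on Information Theory*, vol. 44, no. 3, pp. 1310–1319, 1998.

[6] A. Magnani and S. P. Boyd, "Convex piecewise-linear fitting," *Optimization and Engineering*, vol. 10, pp. 1–17, 2009.

[7] A. Ghosh, A. Pananjady, A. Guntuboyina, and K. Ramchandran, "Max-affine regression: Provable, tractable, and near-optimal statistical estimation," arXiv:1906.09255, 2019.

[8] A. Ghosh and K. Ramchandran, "Alternating minimization converges super-linearly for mixed linear regression," in *Proceedings of AISTATS*, 2020, arXiv:2004.10914.
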